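# Selection of the Best Policy with One Sampling Design for All Schur-Concave Fairness Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision makers who agree that a policy should be fair to subpopulations often disagree on how to measure fairness. Existing optimal selection algorithms are built around one criterion, and their optimality holds only as the risk $\delta$ tends to zero. We show that a single design for allocating samples among $L$ subpopulations serves every anonymous criterion that respects the Pigou–Dalton transfer principle. This class contains minimum thresholds, shortfall penalties, variance and ratio bounds, and all convex symmetric fairness sets. For Gaussian observations and every such criterion, we determine the instance-specific sample complexity of selecting the best of $K$ policies at fixed risk, up to logarithmic factors and an additive $KL$, and we attain it with this design. The benchmark is an algorithm tailored to the criterion and the instance, required to stay fast only when subpopulations are relabeled or the best policy is made more equal. As $\delta\to0$, the worst-case price of ignoring the criterion in the allocation among subpopulations is exactly of order $\ln L$. Dropping the transfer principle, or restricting the benchmark to relabelings, forces a loss polynomial in $L$.

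## 1 Introduction

A policy that is deployed across a whole population should be judged by more than its average. Zhu, Wu and Zheng (2026), building on Wu, Zheng and Zhu (2023), study this as Selection of the Best with Fairness Constraints (SBFC). They treat minimum thresholds, closed fairness sets and shortfall penalties. For each specification they derive a characteristic time $T^*$ and a Track-and-Stop algorithm (Garivier and Kaufmann, 2016) whose cost is asymptotic to $T^*\ln(1/\delta)$ as $\delta\to0$.

Two questions remain for someone planning a study. The first is how many samples a given notion of fairness costs at a risk such as $0.05$. The characteristic time can understate this cost by a factor of order $L$, because it ignores the search for disadvantaged subpopulations. The second is whether the notion must be chosen before sampling. Each specification has its own optimal allocation, so data collected for a sponsor's criterion may be of little use for a regulator's.

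We answer both questions, up to logarithmic factors, under the usual axioms of inequality measurement (Atkinson, 1970). The names of the subpopulations do not matter, and an equalizing transfer between two subpopulations never makes a policy worse.

Other work on sampling for fairness also fixes the criterion or works coordinate by coordinate. Liu et al. (2026) allocate samples through a max–min program for the chosen fairness metric. Paes et al. (2023) test one tail-average criterion across many groups. Pardeshi, Foubert and Singh (2026) lift coordinatewise confidence sequences to monotone welfare functions and prove worst-case regret bounds. Wang et al. (2022) obtain rates for several individual functionals in infinite-armed bandits. To our knowledge, no earlier result gives instance-specific optimality at fixed risk for a general class of fairness criteria.

Lower bounds over relabelings are due to Simchowitz, Jamieson and Recht (2017) and Chen, Li and Qiao (2017), among others. For ordinary best-arm identification they are now sharp up to constants (Aronow, Kallus and Lopatto, 2026), and we do not improve on that case. The closest precedent for our main indistinguishability lemma is the nonadaptive comparison of permutation mixtures by Han and Niles-Weed (2024). The aim of serving many symmetric objectives at once appears in optimization (Goel and Meyerson, 2006) and in distribution property estimation (Acharya et al., 2017).

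Our design combines known ingredients:

- successive halving (Karnin, Koren and Somekh, 2013) on random brackets (Li et al., 2018; Katz-Samuels and Jamieson, 2020);
- multilevel Monte Carlo (Giles, 2008; Giles and Haji-Ali, 2019);
- sampling in inverse proportion to rank (Audibert, Bubeck and Munos, 2010).

The contributions are as follows.

First, we define an explicit complexity $H(\mu)$ and prove that it bounds the cost of every algorithm from below, for every criterion in the class (Theorem 6).

Second, we give the Scan-and-Stop algorithm, which attains this bound up to logarithmic factors and an additive $KL$ (Theorem 10). The criterion determines only the resolutions at which the policies are examined and the time to stop. With one policy, the sampling does not depend on the criterion at all.

Third, in the regime $\delta\to0$, we show that one closed-form allocation among subpopulations is within $O(\ln L)$ of optimal for all criteria, and that this order is sharp (Theorem 12).

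Fourth, we show that the guarantee fails by a polynomial factor for quota criteria, and against a benchmark that uses relabelings alone (Propositions 13 and 14).

Section 2 sets up the problem and states the lower bound. Section 3 presents the algorithm, and Section 4 examines the limits of the approach. Proofs are in the appendices.

## 2 Problem and Framework

Throughout, $K\ge1$, $L\ge2$ and $\Lambda=\lceil\log_2L\rceil+1$. The letter $C$ denotes absolute constants whose value may change between occurrences.

### 2.1 Selection under a Fairness Criterion

Policy $k\in[K]$ has an unknown *profile* $\mu_k\in\mathbb R^L$ of expected performances on $L$ equally weighted subpopulations. For a profile $x$, let $\bar x$ be its average and $G_j(x)$ the sum of its $j$ smallest coordinates. Write $x\prec y$ if $G_j(x)\ge G_j(y)$ for all $j$, with equality at $j=L$. Two classical equivalent conditions are that $x$ lies in the convex hull of the permutations of $y$, and that $\sum_l\phi(x_l)\le\sum_l\phi(y_l)$ for all convex $\phi$ (Marshall, Olkin and Arnold, 2011).

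**Assumption 1.** Samples from the pair $(k,l)$ are independent $N(\mu_{k,l},1)$. Policy $k$ has value $U(\mu_k)$, where the *criterion* $U:\mathbb R^L\to\mathbb R$ is Borel and Schur-concave: $x\prec y$ implies $U(x)\ge U(y)$.

No continuity, concavity or monotonicity is required. Option $0$, which deploys nothing, has value $0$. An option is *best* if its value strictly exceeds all the others. Let $\mathcal S$ be the set of instances $\mu$ that have a best option, and denote that option by $k^*$.

To maximize the average subject to $\mu_k\in\mathcal M$, take $U(x)=e^{\bar x}$ on $\mathcal M$ and $U(x)=-1$ elsewhere. Assumption 1 holds whenever $\mathcal M$ is closed, convex and permutation invariant. Examples are $\min_lx_l\ge C_{\min}$, a bound on the variance, and $\min_lx_l\ge0.8\max_lx_l$. The penalty version of SBFC with a common penalty $\gamma\ge0$ is $U=e^{W}$, where
$$W(x)=\bar x-\frac\gamma L\sum_l(C_{\min}-x_l)_+.\tag{1}$$

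### 2.2 Algorithms and the Benchmark

An algorithm samples pairs adaptively, stops after $\tau$ samples, and recommends an option.

**Definition 2.** An algorithm is *$\delta$-PAC* if, on every instance, the probability that it stops and recommends an option that is not best is at most $\delta$.

**Definition 3.** For $\mu\in\mathcal S$, let $\mathcal N(\mu)$ consist of the instances $\mu'$ in which $\mu'_k$ is a permutation of $\mu_k$ for every $k\ne k^*$, and $\mu'_{k^*}\prec\mu_{k^*}$ if $k^*\ne0$. Set
$$T^\circ(\mu)=\inf_{0.1\text{-PAC algorithms}}\ \sup_{\mu'\in\mathcal N(\mu)}\mathbb E_{\mu'}[\tau].$$

Every instance in $\mathcal N(\mu)$ has the same best option as $\mu$, with at least the same margin. The algorithm in the infimum may depend on both $U$ and $\mu$, and it need not stop outside $\mathcal N(\mu)$.

### 2.3 The Cost of Search

For a probability vector $w$ on $[K]\times[L]$, let
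$$f_\mu(w)=\inf\Big\{\tfrac12\sum_{k,l}w_{k,l}(\mu_{k,l}-\lambda_{k,l})^2:\ k^*\text{ is not best in }\lambda\Big\}.$$
The characteristic time is given by $T^*(\mu)^{-1}=\sup_wf_\mu(w)$.

**Example 4.** Take $K=1$, the constraint $\min_lx_l\ge0$, and $\mu=(-\Delta,\Delta,\dots,\Delta)$. Then $T^*=2/\Delta^2$. Suppose a $0.1$-PAC algorithm has expected cost at most $T$ on all permutations of $\mu$, and truncate it at $10T$ samples. On the feasible profile $(\Delta,\dots,\Delta)$, some coordinate receives at most $10T/L$ samples in expectation. Changing its sign gives relative entropy at most $20T\Delta^2/L$. It also moves the probability of recommending $0$ from at most $0.1$ to at least $0.8$. Pinsker's inequality yields $T^\circ\ge L/(21\Delta^2)$.

### 2.4 A Lower Bound on Sample Complexity

Define the counting function and the shortfall curve of a profile by
$$n_x(c)=\#\{l:x_l\le c\},\qquad S_x(c)=\sum_l(c-x_l)_+.$$
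For integers $c$ and $g\ge1$, put
$$M_x(c,g)=\max_{\sigma\in\mathbb Z,\ \sigma\ge g}\frac{n_x(c+\sigma)}{\sigma^2},\qquad V_x(c,g)=g^2M_x(c,g)\,\mathbf 1\{M_x(c,g)\ge1\},$$
and let $V_x(c,0)=0$. Directly from the definition,
$$M_x(c,g)\text{ is nonincreasing in }g,\qquad g^2M_x(c,g)\text{ is nondecreasing in }g.\tag{2}$$
Let $\varepsilon=(C_1\Lambda^4)^{-1/2}$, where $C_1$ is the absolute constant in (10) below, and define
$$R_x(c)=\max\Big\{\sum_ld_l-\varepsilon\Big(\sum_lV_x(c,d_l)\Big)^{1/2}:\ d\in\mathbb Z^L,\ 0\le d_l\le(c-2-x_l)_+\Big\}.\tag{3}$$

**Definition 5.** Write $x\sim_1y$ if $|\bar x-\bar y|\le2$ and, at all integers,
$$R_x\le S_y,\quad R_y\le S_x,\quad R_{-x}\le S_{-y},\quad R_{-y}\le S_{-x}.$$
For a resolution $\eta>0$, write $x\sim_\eta y$ if $x/\eta\sim_1y/\eta$. Given $b\in(0,\infty)^K$, let $\mathcal U_0=\{0\}$ and
$$\mathcal U_k=\{U(y):\ y\sim_\eta\mu_k\text{ for some }\eta\le b_k^{-1/2}\}.$$
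Call $b$ *separating* if every element of $\mathcal U_{k^*}$ exceeds every element of every other $\mathcal U_k$. Let $H(\mu)$ be the infimum of $\sum_kb_k$ over separating $b$.

**Theorem 6.** *For every criterion satisfying Assumption 1 and every $\mu\in\mathcal S$,*
$$T^\circ(\mu)\ge\frac{H(\mu)}{C\Lambda^{11}}.$$

**Interpretation of $H(\mu)$.** With a unit budget, only a fraction of about $1/M_x(c,g)$ of the subpopulations at depth $g$ below $c$ can be recognized as lying below $c$. Each then contributes variance $V_x(c,g)$ to an inverse-probability estimate of $S_x(c)$. The maximum in (3) lets us give up on subpopulations that are too rare to find. Thus $R_x$ is the part of the shortfall that can be certified, and $H$ is the least total budget at which such certificates settle the selection.

The theorem rests on a statement that does not involve $U$. For possibly random profiles $x$ and $x'$, permute the coordinates uniformly at random and run a rule that takes at most $T$ samples. Let $\mathrm{TV}_T(x,x')$ be the supremum, over all such rules, of the total variation distance between the two transcripts.

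**Proposition 7.** *If $x\sim_\eta y$, there is a finitely supported random profile $x'\prec y$ such that*
$$\|x'-x\|_1\le C\Lambda^4L\eta,\qquad \mathrm{TV}_T(x,x')\le C\Lambda^{11/2}\eta\sqrt T\quad\text{for all }T.$$

So $x$ is hard to distinguish from a single random profile that is at least as good as $y$ under every criterion. Appendix B proves both results.

## 3 The Scan-and-Stop Algorithm

Section 3.1 gives the allocation within one policy, and Section 3.2 turns its output into a confidence set. Section 3.3 divides effort among the policies. Section 3.4 states the guarantee.

### 3.1 The Sample Allocation Rule

An observation of *duration* $t>0$ from $(k,l)$ is a fresh $N(\mu_{k,l},1/t)$ variable. To generate one, join the partial sums of the ordinary samples by independent Brownian bridges. This gives a Brownian motion with drift $\mu_{k,l}$. Take its increment over the next unused interval of length $t$ and divide by $t$. Over the whole algorithm, the number of ordinary samples is at most the total duration plus $KL$.

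We describe the design at resolution $1$. Resolution $\eta$ means applying it to $x/\eta$, which multiplies all durations by $\eta^{-2}$. Let $a_0$ be a large absolute constant and let $\beta=\lceil6144a_0\Lambda^3/\varepsilon^2\rceil=O(\Lambda^7)$.

> **Algorithm 1: Scan of a profile $x$.**
>
> 1. Draw independent uniform $\omega_l\in[0,1]$. For $i=0,\dots,\Lambda$, bracket $i$ is $\{l:\omega_l\le2^{-i}\}$.
> 2. For $j=0,\dots,\Lambda$, the *level-$j$ reading* $u_{l,j}$ is an observation of $l$ of duration $a_0\Lambda4^{-j}$, plus $\frac32 2^j$. It is drawn when first needed and shared by all brackets.
> 3. In each bracket, read all members at level $\Lambda$. For $j=\Lambda-1,\dots,0$, keep the $\beta4^j$ remaining members with the smallest level-$(j+1)$ readings (all of them if there are fewer), and read these at level $j$.
> 4. Let $u_l$ be the last reading of $l$ in bracket $0$. Sort the subpopulations by increasing $u_l$. If $l$ is in position $r$, take a fresh observation $X_l$ of duration $a_0\Lambda/r$.

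Each level of each bracket has duration at most $\beta a_0\Lambda$. A scan therefore has total duration $O(\Lambda^{10})$.

### 3.2 The Confidence Set

For an integer $c$ and $0\le j<\Lambda$, let
$$Z_{l,j}=\mathbf 1\{u_l>c\}\big[(c-u_{l,j})_+-(c-u_{l,j+1})_+\big].$$
Let $\hat I_{i,j}$ be $2^i$ times the sum of $Z_{l,j}$ over the subpopulations read at level $j$ in bracket $i$. Put $\alpha_{i,j}=a_0\Lambda2^{i+j}$. Let $Y_j$ be the least $I\ge0$ with $\hat I_{i,j}\le I+\sqrt{\alpha_{i,j}I}+\alpha_{i,j}$ for all $i$. The scan reports
$$Y(c)=\sum_{l:\,u_l\le c}\big(c-X_l-\tfrac12\big)+\sum_{j<\Lambda}Y_j.\tag{4}$$

**Lemma 8.** *For every $x$, with probability at least $0.97$, $R_x(c)\le Y(c)\le S_x(c)$ for all integers $c$.*

A *run* scans $x$ to obtain $Y$ and scans $-x$ to obtain $Y'$. It also averages one observation of duration $a_0/L$ from each subpopulation to obtain $\hat m$. It *accepts* $y$ if $|\bar y-\hat m|\le1$ and, at all integers, $R_y\le Y\le S_y$ and $R_{-y}\le Y'\le S_{-y}$. An *audit* at risk $\delta'\le0.1$ performs $\lceil C\ln(1/\delta')\rceil$ independent runs and returns the set of profiles accepted by a strict majority.

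**Lemma 9.** *An audit at resolution $\eta$ has duration at most $C\Lambda^{10}\eta^{-2}\ln(1/\delta')$. Its output contains the true profile with probability at least $1-\delta'$, and any two of its members satisfy $x\sim_\eta y$.*

Indeed, each run accepts the true profile with probability at least $0.9$, so Hoeffding's inequality gives the coverage. Two strict majorities share a run, and two profiles accepted by the same run satisfy Definition 5.

### 3.3 Stopping Rule and Recommendation

Let $\hat{\mathcal U}_k$ be the image under $U$ of the latest audit of policy $k$, and let $\hat{\mathcal U}_0=\{0\}$. Rank the options by $\sup\hat{\mathcal U}_k$, placing an attained supremum above an equal unattained one. The sets involved are analytic, so the decisions below are universally measurable.

> **Algorithm 2: Scan-and-Stop.** For phases $s=1,2,\dots$, with risk $\delta/(10Ks^2)$ per audit:
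>
> 1. Give each policy a counter $e_k=1$ and audit it with $\eta^{-2}=2^s/K$.
> 2. Repeat $2K$ times:
>    - If for some $k$ every element of $\hat{\mathcal U}_k$ exceeds every element of the other sets, stop and recommend $k$.
>    - Otherwise add one to the counter of each policy among the two top-ranked options. When $e_k$ reaches a power of two, audit policy $k$ again with $\eta^{-2}=e_k2^s/K$.

### 3.4 Sample Complexity of Scan-and-Stop

**Theorem 10.** *For every criterion satisfying Assumption 1 and every $\delta\le0.1$, Scan-and-Stop is $\delta$-PAC. For every $\mu\in\mathcal S$,*
$$\mathbb E_\mu[\tau]\le KL+C\Lambda^{10}\,(H(\mu)+1)\,\ln\frac{K\ln(H(\mu)+3)}{\delta}.$$
*Consequently,*
$$\mathbb E_\mu[\tau]\le KL+C\Lambda^{21}\,(T^\circ(\mu)+1)\,\ln\frac{K\ln(T^\circ(\mu)+2L)}{\delta}.$$

For $K=1$ the two top-ranked options are always $0$ and $1$, so the samples do not depend on $U$. Any number of parties can then apply their own criteria to one stream of data, and each stops within the stated bound for that criterion. With probability at least $1-\delta$ all their conclusions are correct at once, even for criteria chosen after seeing the data.

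The theorem also separates hard from soft constraints.

**Corollary 11.** *Let $K\ge2$, $\mu\in\mathcal S$ and $U=e^W$, where $W$ is Schur-concave and $|W(x)-W(y)|\le\theta\|x-y\|_1/L$. With $\Delta_k=W(\mu_{k^*})-W(\mu_k)$,*
$$H(\mu)\le C\Lambda^8\theta^2\sum_{k\in[K]\setminus\{k^*\}}\Delta_k^{-2}.$$

For the penalty (1) one has $\theta=1+\gamma$. Apart from the additive $KL$, its cost therefore grows at most polylogarithmically with $L$. A hard threshold can cost order $L/\Delta^2$, by Example 4. The proofs for this section are in Appendix C.

## 4 Limits of Criterion-Free Design

### 4.1 Vanishing Risk

Given weights $w$, let $w^h$ have the same total weight on each policy. Within policy $k$, give the subpopulation of rank $r$ in $\mu_k$ a share proportional to
$$\frac1r+\frac1{L+1-r}.$$

**Theorem 12.**

*(a) For every criterion satisfying Assumption 1, every $\mu\in\mathcal S$ and every $w$,*
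$$f_\mu(w^h)\ge\frac{f_\mu(w)}{228(1+\ln L)}.$$

*(b) There is an instance with $K=1$ such that every $w$ satisfies $f_\mu(w)\le8\,T^*(\mu)^{-1}/\lfloor\log_2L\rfloor$ for some such criterion.*

Thus, at a loss of order $\ln L$, the maximization over $KL$ weights reduces to a choice of $K$ policy weights.

### 4.2 Quota Criteria

A quota requires a given number of subpopulations to reach a threshold. It is anonymous and monotone, but it can violate the transfer principle.

**Proposition 13.** *For $K=1$ and large $L$, there are an instance $\mu$ and $L$ quota criteria with the following properties. Each criterion has a $0.1$-PAC algorithm of expected cost $O(L)$ on all permutations of $\mu$. If $0.1$-PAC algorithms for these criteria share one sampling rule, then one of them has expected cost at least $L^2/10$ on $\mu$.*

### 4.3 The Permutation Benchmark

Define $T^{\mathrm{perm}}(\mu)$ as in Definition 3, with the best policy also restricted to permutations of its profile.

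**Proposition 14.** *For $K=1$ and infinitely many $L$, there is a closed convex symmetric fairness set such that every $0.1$-PAC algorithm has an instance with $T^{\mathrm{perm}}(\mu)<\infty$ and*
$$\mathbb E_\mu[\tau]\ge L^{1/41}\big(L+T^{\mathrm{perm}}(\mu)\big).$$

An algorithm that knows the exact values of the disadvantaged subpopulations can detect extra ones by looking for repeated values. No single algorithm can do this for every list of values.

### 4.4 Conclusion

Under the transfer principle, two shortfall curves and a mean carry the information needed by every criterion, and one design estimates them nearly as well as the benchmark allows.

The result has limits. The powers of $\Lambda$ are large and have not been optimized, and we make no claim about numerical performance. The benchmark is taken at risk $0.1$, and we do not determine the exact dependence on $\delta$ between Theorems 10 and 12. A scan needs only sorting, but ranking and stopping require optimizing $U$ over a confidence set, for which we give no efficient method. Unequal population weights are not covered. Since relabelings act separately on each policy, the benchmark gives no credit for prior knowledge that the same subpopulations fare badly under all policies.

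## Appendix A. Auxiliary Lemmas

In arguments about a single profile, $k$ denotes a cardinality. The distance $\mathrm{TV}_T$ is jointly convex and satisfies the triangle inequality, so the costs of successive random modifications add. The chain rule and Pinsker's inequality give
$$\mathrm{TV}_T(x,x')\le\tfrac12\sqrt T\,\|x-x'\|_\infty.\tag{5}$$

### A.1 Approximate Majorization

**Lemma 15.** *If $G_j(z)\ge G_j(y)-j\rho$ and $G_j(-z)\ge G_j(-y)-j\rho$ for all $j$, then some $x'\prec y$ has $\|x'-z\|_\infty\le\rho$.*

*Proof.* For $v\in\mathbb R^L$,
$$\langle v,z\rangle=\int_0^\infty\Big(\sum_{l:\,v_l>s}z_l-\sum_{l:\,v_l<-s}z_l\Big)ds.$$
Apply the hypotheses to the two sums. The permutation $\pi y$ that is ordered like $v$ attains all the resulting partial sums of $y$ at once. Hence $\langle v,z\rangle\le\langle v,\pi y\rangle+\rho\|v\|_1$. By separation, $z$ lies in the compact convex set $\{x':x'\prec y\}+[-\rho,\rho]^L$. ∎

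### A.2 Nearly Uniform Permutations

For an $n\times n$ matrix $Q$ with entries in $[1,41/40]$, draw a permutation $\pi$ with probability proportional to $\prod_sQ_{s,\pi(s)}$. Let $p_Q(s,v)=\mathbb P(\pi(s)=v)$.

**Lemma 16.** *We have $1/(2n)\le p_Q(s,v)\le2/n$. If another such matrix $Q'$ differs from $Q$ only in one column other than $v$, or only in one row other than $s$, then $|p_Q(s,v)-p_{Q'}(s,v)|\le1/n^2$.*

*Proof.* Exchanging two images changes the weight of a permutation by a factor of at most $(41/40)^2$. This gives the first claim.

For the second, use induction on $n$. The case $n=1$ is vacuous. By transposition, suppose that column $v'$ is changed. The function $F(s')=\mathbb P(\pi(s)=v\mid\pi(s')=v')$ is the same for $Q$ and $Q'$, and $F(s)=0$. For $s'\ne s$, it is the $(s,v)$ marginal of the minor without row $s'$ and column $v'$. After reordering, two such minors differ in one row other than $s$. So for $s',s''\ne s$,
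$$F(s')\le\frac2{n-1},\qquad|F(s')-F(s'')|\le\frac1{(n-1)^2}.$$
The numbers $p_Q(s',v')-p_{Q'}(s',v')$ sum to zero, and each has absolute value at most $\frac3{40}p_Q(s',v')$. Multiply them by $F(s')-F(s'')$, for a fixed $s''\ne s$, and sum over $s'$:
$$|p_Q(s,v)-p_{Q'}(s,v)|\le\frac3{40}\Big(\frac2n\cdot\frac2{n-1}+\frac1{(n-1)^2}\Big)\le\frac1{n^2}.\qquad∎$$

### A.3 Random Deletion

**Lemma 17.** *Consider $L+r$ items with real values. Let $\Omega$ be a set of $m+r$ of them with values in an interval of length $\sigma$, where $m,r\ge1$. For $A\subseteq\Omega$ with $|A|=k\ge r$, let $x^A$ be the profile left after deleting a uniformly random $r$-subset of $A$. Then*
$$\mathrm{TV}_T(x^A,x^\Omega)\le C\sigma\sqrt{\Lambda T/m}\,\big(1+r/\sqrt k\big).$$

*Proof.* Translate the interval to $[0,\sigma]$, and let $u=a_1\Lambda T\sigma^2$ for a large constant $a_1$. The claim is trivial if $u>m/2$. If $r>m/100$, then $r/\sqrt{km}\ge1/101$ and the claim follows from (5). Assume that neither holds.

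*Step 1: an augmented experiment.* Call the $L$ positions *slots*. At the start, disclose the item in every slot that holds an item outside $\Omega$. This disclosure has the same law under both hypotheses. The other $m$ slots are *hidden*. Disclose the item in a hidden slot just before its sample count would exceed $N_0=1/(a_1\Lambda\sigma^2)$. There are at most $T/N_0=u$ such disclosures. Halt as soon as either of the following occurs:

- (i) the likelihood of some hidden slot's samples varies over $[0,\sigma]$ by a factor greater than $41/40$;
- (ii) more than $k/2$ items of $A$ have been disclosed.

*Step 2: the posteriors.* Fix a history before halting, with $n\ge m/2$ hidden slots, and fix one hidden slot. Given the deleted set $D$, the assignment of the remaining undisclosed items has the law in Lemma 16, after each row of likelihoods is divided by its minimum over $[0,\sigma]$. Let $p_D(v)$ be the probability that our slot holds item $v$. If $v\notin D\cup D'$, changing at most $r$ columns gives
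$$|p_D(v)-p_{D'}(v)|\le r/n^2.$$

Exchanging one item of $D$ for another eligible item changes the posterior weight of $D$ by a factor of at most $41/40$. Therefore the posterior probability of $v\in D$ is at most $(4r/k)\mathbf 1\{v\in A\}$ under $x^A$, and at most $2r/n$ under $x^\Omega$.

Let $q$ and $q'$ be the posterior laws of our slot's item under $x^A$ and $x^\Omega$. Compare each with $p_{D_0}(v)$ for a fixed $D_0\not\ni v$. For every undisclosed $v$, this gives
$$|q(v)-q'(v)|\le C\Big(\frac r{m^2}+\frac r{km}\mathbf 1\{v\in A\}\Big),\qquad q'(v)\ge\frac1{4m}.$$
Since $k\le2m$, it follows that $\|q-q'\|_1\le Cr/m$ and $\chi^2(q\|q')\le Cr^2/(km)$.

*Step 3: the chain rule.* Each disclosure contributes at most $Cr^2/(km)$ to the relative entropy. Samples from disclosed slots contribute nothing.

A hidden slot is sampled only if $N_0\ge1$, and then $\sigma\le1$. Let $\varphi$ be the standard normal density. For $\nu\in[0,\sigma]$,
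$$|\varphi(t-\nu)-\varphi(t)|\le\sigma(|t|+1)e^{|t|+1}\varphi(t),\qquad\varphi(t-\nu)\ge e^{-|t|-1}\varphi(t).$$
As $q-q'$ sums to zero, the two predictive densities have $\chi^2$ divergence at most $C\sigma^2\|q-q'\|_1^2$. The relative entropy of the halted experiment is therefore at most
$$Cu\frac{r^2}{km}+CT\sigma^2\frac{r^2}{m^2}\le Cu\frac{r^2}{km}.$$

*Step 4: halting is unlikely under $x^A$.* Put $u'=\min(u,1)$. A hidden slot has $N$ samples, where $N\sigma^2\le u'/(a_1\Lambda)$. Let $\zeta_N$ be the sum of their noises. Relative to the true value, the log-likelihood on $[0,\sigma]$ has absolute value at most $\sigma|\zeta_N|+N\sigma^2/2$. For large $a_1$, event (i) thus requires $\sigma|\zeta_N|>1/320$. By the Gaussian maximal inequality, its probability is at most
$$2L\exp\big(-a_1\Lambda/(2\cdot320^2u')\big)\le u/L\le u/m.$$
Before halting, each disclosed item lies in $A$ with conditional probability at most $2k/n\le4k/m$. By Markov's inequality, halting through (ii) has probability at most $8u/m$.

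Pinsker's inequality now bounds the distance by $Cr\sqrt{u/(km)}+9u/m$. Since $u\le m$, this proves the claim. ∎

### A.4 Moving Coordinates into a Cluster

**Lemma 18.** *Let $A$ and $B$ be disjoint sets of coordinates of $x$, with $|A|=k\le m=|B|$. Suppose their values are integers in an interval of length $\sigma$, where $1\le\sigma^2\le1000m$. One of the values on $B$, denoted $x_B$ and determined by those values alone, has the following property. If $1\le r\le k$ and $r\sigma\le40\sqrt{km}$, and $x'$ is obtained by moving a uniformly random $r$-subset of $A$ to $x_B$, then*
$$\mathrm{TV}_T(\eta x,\eta x')\le C\Lambda^{3/2}\eta\sqrt T.$$

*Proof.* Bisect the interval repeatedly, each time keeping the half that contains more of the remaining members of $B$. This gives sets $B=B_0\supseteq\dots\supseteq B_J$, with $J=O(\Lambda)$, where $|B_i|\ge2^{-i}m$ and the values on $B_i$ span at most $2^{-i}\sigma$. Stop when $2^{-J}\sigma<1$. All values on $B_J$ then equal one integer $x_B$.

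Add $r$ new items of value $x_B$. Let $\Omega_i$ consist of $B_i$ and the new items, and let $\Omega=A\cup\Omega_0$. Up to relabeling, $x^{\Omega_J}=x$ and $x^A=x'$. Apply Lemma 17 along the chain
$$x^{\Omega_J},\ \dots,\ x^{\Omega_0},\ x^\Omega,\ x^A.$$
The step between $\Omega_{i+1}$ and $\Omega_i$ costs at most
$$C\eta\sqrt{\Lambda T}\,\frac{2^{-i}\sigma}{\sqrt{2^{-i}m}}\Big(1+\frac r{\sqrt{2^{-i-1}m}}\Big)\le C\eta\sqrt{\Lambda T}\Big(\frac\sigma{\sqrt m}+\frac{r\sigma}m\Big)\le C\eta\sqrt{\Lambda T}.$$
The last two steps satisfy the same bound, because $r\sigma\le40\sqrt{km}$. ∎

## Appendix B. Proof of the Lower Bound Results

### B.1 Raising the Lower Half of a Profile

Let $L'=\lfloor L/2\rfloor$. The next lemma removes the uncertifiable shortfall at all thresholds at once.

**Lemma 19.** *The $L'$ smallest coordinates of $x$ can be raised to a finitely supported random vector $\lambda^{\mathrm{lo}}$ such that, in every realization,*
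$$S_{\lambda^{\mathrm{lo}}}(c-3)\le R_x(c)\quad\text{for all integers }c.$$
*No coordinate of $\lambda^{\mathrm{lo}}$ exceeds the $L'$-th smallest coordinate of $x$ by more than $1$, and the total displacement is at most $C\Lambda^4L$. After scaling by $\eta$, the modification costs at most $C\Lambda^{11/2}\eta\sqrt T$ in $\mathrm{TV}_T$, whatever values the other coordinates are given.*

*Proof.* Round these coordinates up to integers $\xi_1\le\dots\le\xi_{L'}$, at the cost given by (5). We call them *points*. At integers $n_x\le3n_\xi$, so $M_x\le3M_\xi$.

**Construction.** Let $m$ range over the powers of two, including $1$, with $2m\le L'$. Cluster $m$ consists of points $m+1,\dots,2m$. Cut the line at all the values
$$\xi_{m+1}\qquad\text{and}\qquad\xi_{2m}-2^j\quad(0\le j\le\Lambda+2).$$
The intervals $[a,b)$ between consecutive cuts are the *cells*. There are $O(\Lambda^2)$ of them. A cell is *linked* to $m$ if $b\le\xi_{m+1}$ and $\sigma_m:=\xi_{2m}-a$ satisfies $\sigma_m^2\le1000m$. Process the cells that have a link from left to right, in two steps each.

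*Leveling.* Let $h=\lceil\max_m m/(4\sigma_m^2)\rceil$, where the maximum is over linked $m$. If fewer than $h$ points currently lie in the cell, move them all to $b$. Otherwise raise the $h$ lowest points in the cell to the position of the $h$-th lowest.

*Thinning.* Let $A$ be the set of points now in the cell, ordered by position. Take the linked $m$ in decreasing order, and for each of them take every power of two $k\le|A|$. If more than half of the $k$ lowest members of $A$ are still in the cell, choose
$$r=\big\lceil\min\{k/2,\sqrt{km}/\sigma_m\}\big\rceil$$
of those uniformly at random. Move them to the value that Lemma 18 assigns to cluster $m$.

Destinations for larger $m$ are also at least $\xi_{m+1}$. So the construction has two properties:
$$\text{if }A\ne\emptyset,\text{ then at least }h\text{ members of }A\text{ share its lowest position;}\tag{6}$$
$$\text{at least }\min\{k/2,\sqrt{km}/\sigma_m\}\text{ of the }k\text{ lowest members of }A\text{ are thinned to positions}\ge\xi_{m+1}.\tag{7}$$

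**Cost.** When a cell linked to $m$ is processed, cluster $m$ lies to its right and has not been moved. Points only move up, so all points in the cell have index at most $m$.

A thinning move has a source set of size $k'>k/2$. It satisfies $r\le k'$ and $r\sigma_m\le\sqrt{2k'm}+\sigma_m\le40\sqrt{k'm}$, so Lemma 18 applies.

A leveling step moves $k'\le h-1<m/(4\sigma_m^2)$ points, where $m$ attains the maximum. By Lemma 18 with $r=k'$, the configurations before and after the step are both close to the one with all these points at $x_B$.

There are $O(\Lambda^4)$ applications of Lemma 18 in total, and each move has displacement $O(L)$. No point passes $\xi_{L'}$. This proves all the assertions except the shortfall bound.

**The shortfall bound.** Let $\lambda_l$ be the final position of point $l$. Let $z_l$ be its position just before it is first thinned, with $z_l=\lambda_l$ if it is never thinned. The passage from $\xi_l$ to $z_l$ uses leveling alone. If $z_l$ lies in a linked cell, then $l$ belongs to that cell's set $A$, at position $z_l$.

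Fix an integer $c$ and put $c'=c-2$. In (3), take $d_l=(c'-z_l)_+$ for the points and $d_l=0$ for the other coordinates. Define
$$\Gamma=\sum_ld_l-S_{\lambda^{\mathrm{lo}}}(c-3)=\sum_{l:\,d_l\ge1}\min\{d_l,\,1+\lambda_l-z_l\}\ \ge\ \#\{l:d_l\ge1\}.\tag{8}$$

Consider a point with $g=d_l$ and $V_x(c,g)>0$. Write $M_\xi(c,g)=n/s^2$, where $s\ge g$ and $n=n_\xi(c+s)$. Then
$$s^2\le3n,\qquad V_x(c,g)\le3g^2n/s^2.\tag{9}$$
If $n\ge2$, let $m$ be the power of two with $2m\le n<4m$, so that $\xi_{2m}\le c+s$.

*Case 1: $n=1$ or $\xi_{m+1}\le c'-g/2$.* We show that $\Gamma\ge n/8$. This is clear for $n=1$.

Otherwise, points $1,\dots,m$ start at or below $c'-1$. Those among them with $z\ge c'$ were all moved in the leveling of the cell $[a,b)$ containing $c'-1$. If there are any, their number is less than $\tilde m/(4\sigma^2)$ for some $\tilde m$ linked to that cell, with $\sigma=\xi_{2\tilde m}-a$. Since $a<c$, we have $2\tilde m\le n_\xi(c+\sigma)$. By (2),
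$$\frac{\tilde m}{4\sigma^2}\le\frac{M_\xi(c,1)}8\le\frac{g^2M_\xi(c,g)}8\le\frac n8<\frac m2.$$
So at least $m/2$ points have $d\ge1$, and $\Gamma\ge m/2\ge n/8$.

By (9), $V_x(c,g)\le24\Gamma$. By (8), the points in Case 1 contribute at most $24\Gamma^2$ to $\sum_lV_x(c,d_l)$.

*Case 2: $n\ge2$ and $\xi_{m+1}>c'-g/2$.* Now $z_l<\xi_{m+1}$ and
$$1\le\xi_{2m}-z_l\le s+2+g\le4s\le5\sqrt L.$$
By the choice of cuts, $z_l$ lies in a cell $[a,b)$ with $b\le\xi_{m+1}$ and $\sigma_m\le8s$. Then $\sigma_m^2\le768m$, so this cell is linked to $m$. Also $V_x(c,g)\le768g^2m/\sigma_m^2$. Assign the point to this pair of a cell and a cluster.

Fix such a pair, and list the depths of its assigned points as $g_1\ge g_2\ge\cdots$. By (6), at least $\max(i,h)$ members of $A$ lie at or below $c'-g_i$. Let $k$ be the largest power of two not exceeding $\max(i,h)$. Since $h\ge m/(4\sigma_m^2)$,
$$\min\{k/2,\sqrt{km}/\sigma_m\}\ge\frac{\sqrt{im}}{8\sigma_m}.$$
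By (7), at least this many points have $z\le c'-g_i$ and $\lambda\ge\xi_{m+1}>c'-g_i/2$. Each contributes at least $g_i/2$ to (8). Therefore
$$g_i^2m/\sigma_m^2\le256\,\Gamma^2/i.$$

Sum over $i\le L$ and over the $O(\Lambda^3)$ pairs, and add Case 1:
$$\sum_lV_x(c,d_l)\le C_1\Lambda^4\Gamma^2.\tag{10}$$
The constant $C_1$ is absolute, and nothing above depends on $\varepsilon$. With $\varepsilon=(C_1\Lambda^4)^{-1/2}$, we get $R_x(c)\ge\sum_ld_l-\Gamma=S_{\lambda^{\mathrm{lo}}}(c-3)$. ∎

### B.2 Proof of Proposition 7

Measure profiles in units of $\eta$. Apply Lemma 19 to the lower half of $x$, and its mirror image to the upper half. Call the resulting profile $\lambda$.

Since $R_x\le S_y$ at integers, $S_{\lambda^{\mathrm{lo}}}(c-4)\le S_y(c)$ for all real $c$. The identity $G_j(z)=\max_c\{jc-S_z(c)\}$ gives $G_j(\lambda^{\mathrm{lo}})\ge G_j(y)-4j$ for $j\le L'$. No coordinate of $\lambda^{\mathrm{lo}}$ exceeds a coordinate of $\lambda$ outside the lower half by more than $2$. With the mirrored argument, we obtain
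$$G_j(\pm\lambda)\ge G_j(\pm y)-6j\qquad(j\le L').$$

The displacement bound and $|\bar x-\bar y|\le2$ give $|\bar\lambda-\bar y|\le C\Lambda^4$. For $j>L'$, use $G_j(z)=L\bar z+G_{L-j}(-z)$ and $L\le2j$. It follows that $G_j(\pm\lambda)\ge G_j(\pm y)-C\Lambda^4j$ for all $j$.

Lemma 15 supplies $x'\prec y$ with $\|x'-\lambda\|_\infty\le C\Lambda^4$. Lemma 19 and (5) give both stated bounds. ∎

### B.3 Proof of Theorem 6

Let $T>T^\circ(\mu)$, and take a $0.1$-PAC algorithm with expected cost at most $T$ on $\mathcal N(\mu)$. Choose $\kappa=C\Lambda^{11}$ so that the distance in Proposition 7 is at most $0.1$ for a budget $10t$ whenever $\eta^{-2}\ge\kappa t$.

Suppose $k^*\ne0$. Set $b_{k^*}=\kappa T$, and take any $y'\sim_\eta\mu_{k^*}$ with $\eta^{-2}\ge b_{k^*}$. Proposition 7 gives a random $x'\prec\mu_{k^*}$ with $\mathrm{TV}_{10T}(y',x')\le0.1$. Put $x'$ in place of $\mu_{k^*}$, and relabel every policy independently and uniformly. This random instance lies in $\mathcal N(\mu)$.

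For each other policy $k$, let $T_k$ be its expected number of samples on this random instance, rounded up to a positive multiple of $T/K$. Set $b_k=\kappa T_k$. Then $\sum_kb_k\le3\kappa T$.

Fix such a $k$, and take any $y\sim_\eta\mu_k$ with $\eta^{-2}\ge b_k$. There is a random $x''\prec y$ with $\mathrm{TV}_{10T_k}(\mu_k,x'')\le0.1$. Let $E$ be the event that the algorithm recommends $k^*$ after at most $10T$ samples, of which at most $10T_k$ come from policy $k$. Correctness and Markov's inequality give $\mathbb P(E)\ge0.7$.

Replace $x'$ by $y'$, and then replace $\mu_k$ by $x''$. In each replacement the other policies can be simulated, and $E$ is decided within the relevant budget. Each replacement therefore changes $\mathbb P(E)$ by at most $0.1$. Afterwards $\mathbb P(E)\ge0.5>0.1$, so $k^*$ is best in some realization. For that realization,
$$U(y)\le U(x'')<U(y').$$
The first replacement alone shows that $0<U(y')$.

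The vector $b$ depends on $y'$, but it takes finitely many values. For each of them, let $D_b$ be the set of reals that are at most some element of $\bigcup_{k\ne k^*}\mathcal U_k$. These sets are downward closed, hence nested. Each $U(y')$ lies outside its own $D_b$, and therefore outside the smallest one. The vector giving the smallest set is separating, so $H(\mu)\le3\kappa T$.

If $k^*=0$, use the randomly relabeled $\mu$ and only the second replacement. Letting $T\downarrow T^\circ(\mu)$ completes the proof. ∎

## Appendix C. Proof of the Results in Section 3

### C.1 Proof of Lemma 8

Regard all readings as drawn in advance. Let
$$I_j=\sum_lZ_{l,j},\qquad\tilde I_{i,j}=2^i\sum_{l:\,\omega_l\le2^{-i}}Z_{l,j}.$$
For large $a_0$, the following four events hold together with probability at least $0.97$.

- (a) $2^j\le u_{l,j}-x_l\le2^{j+1}$ for all $l$ and $j$.
- (b) For all $i$ and all real $\theta$, bracket $i$ has at most $2^{1-i}n_x(\theta)+a_0\Lambda$ members with $x_l\le\theta$.
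- (c) $|\tilde I_{i,j}-I_j|\le\sqrt{\alpha_{i,j}I_j}+\alpha_{i,j}$ for all $i$, $j$ and all integers $c$.
- (d) For every $r$, the sum of $X_l-x_l$ over the first $r$ positions in step 4 has absolute value at most $r/2$.

Events (a) and (b) follow from Gaussian and Chernoff bounds. For (d), the sum is conditionally Gaussian with variance at most $r^2/(a_0\Lambda)$.

On (a), the readings are nondecreasing in $j$ and $0\le Z_{l,j}\le3\cdot2^j$. Moreover $Z_{l,j}=0$ unless $x_l<c<x_l+2^{\Lambda+1}$, so only $O(L^2)$ integers $c$ matter. Bracket $0$ does not depend on $\omega$, so neither does $Z_{l,j}$. Bernstein's inequality, conditionally on the readings, then gives (c).

Work on these events. Fix $c$ and write $M(g)=M_x(c,g)$.

**Upper bound.** We have $\hat I_{i,j}\le\tilde I_{i,j}$, so $Y_j\le I_j$ by (c). If $u_l>c$, then $u_{l,\Lambda}>c$ and
$$\sum_jZ_{l,j}=(c-u_{l,0})_+\in\big[(c-2-x_l)_+,\ (c-x_l)_+\big].\tag{11}$$
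The set $\{l:u_l\le c\}$ is an initial segment in step 4. Together with (d), this gives $Y(c)\le S_x(c)$.

**Survival.** We claim:
$$\text{if }2^{-i}M(2^{j+1})\le\beta/16,\text{ then bracket }i\text{ reads at level }j\text{ all its members with }x_l\le c.\tag{12}$$
Consider a level $j'\ge j$. By (a), any member whose level-$(j'+1)$ reading is at most that of such an $l$ has mean at most $c+2^{j'+1}$. By (b), the number of these members is at most
$$2^{1-i}4^{j'+1}M(2^{j+1})+a_0\Lambda\le\beta4^{j'}.$$
So $l$ is kept at every such level, which proves (12).

**Lower bound.** Fix an admissible $d$ in (3). If $u_l\le c$, then $c-x_l-1\ge\max\{0,c-2-x_l\}\ge d_l$. By (d), the first sum in (4) is at least $\sum_{l:\,u_l\le c}d_l$.

Now let $u_l>c$ and $d_l\ge1$. Take the largest $j$ with $2^{j+1}\le d_l+2$. Then $u_{l,\min(j,\Lambda)}\le c$. Hence $j<\Lambda$, and bracket $0$ did not read $l$ at level $j$. By (12), $M(2^{j+1})>\beta/16$. Since $2^{j+1}>d_l/2$, property (2) gives $M(d_l)\ge\beta/64\ge1$. Thus $V_x(c,d_l)=d_l^2M(d_l)$.

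For every $l$ with $u_l>c$, split $d_l$ among the levels, starting from the finest:
$$Z'_{l,j}=\min\Big\{Z_{l,j},\Big(d_l-\sum_{j'<j}Z_{l,j'}\Big)_+\Big\},\qquad I'_j=\sum_{l:\,u_l>c}Z'_{l,j}\le I_j.$$
By (11), $\sum_jZ'_{l,j}=d_l$. If $Z'_{l,j}>0$, then $u_{l,j}<c$ and $d_l>u_{l,j}-u_{l,0}\ge2^j-2$. Hence $2^j\le2d_l$, and (2) yields
$$4^jM(2^{j+1})\le4d_l^2M(4d_l)\le4V_x(c,d_l).\tag{13}$$

Suppose $I'_j>0$. Then some $l$ has $u_{l,j}<c<u_l$, so $M(2^{j+1})>\beta/16$ by (12). Since $M\le L$, there is a bracket $i$ with
$$\beta/32<2^{-i}M(2^{j+1})\le\beta/16.$$
By (12), $\hat I_{i,j}=\tilde I_{i,j}$. Write $\alpha=\alpha_{i,j}$. From (c) and $Y_j\le I_j$ we get $Y_j\ge I_j-2\sqrt{\alpha I_j}-2\alpha$. As $Y_j\ge0$, this implies $Y_j\ge(I_j-4\sqrt{\alpha I_j})_+$. The right side is nondecreasing in $I_j$, so
$$Y_j\ge I'_j-4\sqrt{\alpha I'_j}.$$
Using $Z'_{l,j}\le3\cdot2^j$ and (13),
$$\alpha I'_j\le\frac{96a_0\Lambda}\beta\,4^jM(2^{j+1})\,\#\{l:Z'_{l,j}>0\}\le\frac{384a_0\Lambda}\beta\sum_lV_x(c,d_l).$$
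Summing over the $\Lambda$ levels and using the choice of $\beta$ gives $Y(c)\ge\sum_ld_l-\varepsilon(\sum_lV_x(c,d_l))^{1/2}$. Maximizing over $d$ completes the proof. ∎

### C.2 Proof of Theorem 10

In any phase the counters sum to at most $5K$. So phase $s$ has at most $5K$ audits, and their values of $\eta^{-2}$ sum to at most $10\cdot2^s$. By Lemma 9, its duration is at most $C\Lambda^{10}2^s\ln(Ks/\delta)$. Conditionally on the past, some audit in the phase misses its profile with probability at most $\delta/(2s^2)$. If no audit ever misses, any recommendation is correct. This proves the $\delta$-PAC property.

Suppose $2^s>H(\mu)$ and no audit of phase $s$ misses. Take a separating $b$ with $\sum_kb_k\le2^s$, and let $D_b$ be as in B.3. Call a policy *done* if its latest audit has $\eta^{-2}\ge b_k$. Option $0$ is always done. By Lemma 9, a done option has $\hat{\mathcal U}_k\subseteq\mathcal U_k$.

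The value of $k^*$ belongs to $\hat{\mathcal U}_{k^*}$ and lies above $D_b$. So $k^*$ ranks strictly above every other done option. If both top-ranked options are done, one of them must be $k^*$. The other has its set inside $D_b$, and then so do all lower-ranked options. Since $\hat{\mathcal U}_{k^*}\subseteq\mathcal U_{k^*}$, the algorithm stops.

Every round that does not stop therefore increments the counter of a policy that is not done. Such a policy has $e_k<2Kb_k/2^s$. There are fewer than $\sum_k2Kb_k/2^s\le2K$ of these increments, so the algorithm stops in this phase.

Let $s_0$ be the first phase with $2^{s_0}>H(\mu)$. Phase $s_0+i$ is reached with probability at most $20^{-i}$. Summing the phase durations and adding $KL$ proves the first bound. Theorem 6 gives the second. ∎

### C.3 Proof of Corollary 11

If $x\sim_\eta y$, Proposition 7 gives $W(y)\le W(x')\le W(x)+C\theta\Lambda^4\eta$. The same holds with $x$ and $y$ exchanged. Hence $b_k=(3C\theta\Lambda^4/\Delta_k)^2$ for $k\ne k^*$, together with $b_{k^*}=\max_{k\ne k^*}b_k$, is separating. ∎

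## Appendix D. Proof of the Results in Section 4

### D.1 Proof of Theorem 12

**(a)** Fix a profile $x_1\le\dots\le x_L$, a probability vector $p$, and $y=x+e$. Put
$$q=\sum_le_l^2\Big(\frac1l+\frac1{L+1-l}\Big).$$
We construct $y^+\prec y\prec y^-$ with $\sum_lp_l(y^\pm_l-x_l)^2\le114q$.

By Cauchy–Schwarz, $G_j(y)\le G_j(x)+\sum_{l\le j}e_l\le G_j(x)+j\sqrt q$, and likewise for $-y$ and $-x$. Lemma 15 gives $y^+\prec y$ with $\|y^+-x\|_\infty\le\sqrt q$.

For $y^-$, send each negative $e_l$ independently to a uniformly random index in $(m/2,m]$, where $m=\min(l,L')$. Send each positive $e_l$ to the upper half by the mirrored rule. Add to each $x_j$ the amounts it receives, which all have one sign.

For convex $\phi$ and $e<0$, the increment $\phi(t+e)-\phi(t)$ is nonincreasing in $t$. Each negative amount is applied at a position no higher than its original one. The mirrored statement holds for positive amounts. Therefore $\sum_l\phi(y^-_l)\ge\sum_l\phi(y_l)$, that is, $y\prec y^-$.

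A lower index $j$ receives $e_l$ with probability $\pi_l\le6/l$, and only when $j\le l<6j$. Thus $\sum_l\pi_l\le18$, and
$$\mathbb E(y^-_j-x_j)^2\le\Big(1+\sum_l\pi_l\Big)\sum_l\pi_le_l^2\le114q.$$
The upper half is symmetric. Some realization therefore has the required cost.

Now take any $\lambda$ in which $k^*$ is not best. Apply the construction to each policy, with $x=\mu_k$, $y=\lambda_k$ and $p$ proportional to the weights of $w$ on that policy. Use $y^-$ for $k^*$ and $y^+$ for the others. By Schur-concavity, $k^*$ is still not best. The $w$-cost of the new instance is at most $228\sum_{r\le L}1/r$ times the $w^h$-cost of $\lambda$. This proves (a).

**(b)** Let $\mu_l=Ll$. For $j=2,4,\dots\le L$, consider the fairness set $\{x:G_j(x)\ge G_j(\mu)-j\}$. For any $w$, one of the blocks $(j/2,j]$ has weight at most $1/\lfloor\log_2L\rfloor$. Lowering this block by slightly more than $2$ violates criterion $j$, so $f_\mu(w)\le2/\lfloor\log_2L\rfloor$.

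For the same criterion, use the weights $1/(2L)+\mathbf 1\{l\le j\}/(2j)$. A violation either lowers the sum over $\{1,\dots,j\}$ by more than $j$, or lowers the sum over another $j$-set by more than $L$. By Cauchy–Schwarz, each costs at least $1/4$. So $T^*(\mu)^{-1}\ge1/4$. ∎

### D.2 Proof of Proposition 13

We first record a way to turn a test into an algorithm. Suppose a test passes with probability at least $2/3$ on permutations of $\mu$, and at most $1/3$ whenever $k^*$ is not best. Repeat it, and recommend $k^*$ when passes lead failures by four. By the gambler's ruin formula, the error probability is at most $2^{-4}$. On permutations of $\mu$, the expected number of repetitions is at most $12$.

Let $\mu_l=Ll$. Criterion $j\in[L]$ requires at least $L-j+1$ coordinates to reach $\mu_j+L^{-1/2}$. The profile $\mu$ fails every one of these criteria.

For criterion $j$, sample each subpopulation once. Then take $100L$ fresh samples from the one with the $j$-th lowest observation. Pass if the $j-1$ lowest observations are below $\mu_j-L/2$ and the fresh average is below $\mu_j+\frac12L^{-1/2}$. On a feasible profile, one of these $j$ subpopulations reaches the threshold. For large $L$, Gaussian tail bounds show that the test has both required properties. Its cost is $101L$.

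Now take a shared sampling rule. Among its first $L^2$ samples under $\mu$, some subpopulation $j$ receives at most $L$ in expectation. Raising $\mu_j$ by $L^{-1/2}$ satisfies criterion $j$, and it changes the law of these samples by at most $1/2$ in total variation. If the expected cost for criterion $j$ were below $L^2/10$, option $0$ would be recommended within $L^2$ samples with probability at least $0.8$ under $\mu$. That probability would be at least $0.3$ after the change, a contradiction. ∎

### D.3 Proof of Proposition 14

Let $L=k^8$ with $k$ large. Measure profiles in units of $1/L$, so that one unit of duration costs $L^2$ samples. The fairness set is
$$\{x:S_x(0)\le1.5k+7\sqrt k\}.$$
Put $\rho=k^{-3}$. Call $\mu$ *good* if it has $k$ *listed* values in $[-2,-1]$ that are pairwise more than $4\rho$ apart, all its other values equal $1$, and $S_\mu(0)\le1.5k+5\sqrt k$.

**Every algorithm is slow on some good instance.** Let $r=\lceil10\sqrt k\rceil$. Take $k+r$ items with independent uniform values in $[-2,-1]$, and $L-k$ items of value $1$. Deleting $r$ random items of the first kind gives a good profile with probability at least $0.99$. Deleting $r$ items of the second kind gives an infeasible profile with probability at least $0.99$. These statements follow from Chebyshev's inequality and a union bound over pairs.

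Apply Lemma 17 twice, with $\Omega$ the set of all items. The two random profiles are within $0.2$ in $\mathrm{TV}_T$ for $T=L^3/(C\Lambda)$. Suppose the expected cost were at most $T/10$ on all good instances. Then the algorithm would recommend the policy within $T$ samples with probability at least $0.79$ on the first random profile, and at least $0.59$ on the second. Correctness allows at most $0.11$. So some good $\mu$ has $\mathbb E_\mu[\tau]\ge L^3/(C\Lambda)$.

**Every good instance has a fast tailored test.** An observation of duration $C\Lambda/\theta^2$ has error at most $\theta$ with probability at least $1-L^{-2}$. We call this reading to accuracy $\theta$. Let $g=k^{1/10}$, and proceed as follows.

1. Read all coordinates to accuracy $g$. Fail if a reading is below $-2-g$.
2. Select each coordinate independently with probability $p=10k^{-1/5}$, and read the selected ones to accuracy $1/4$. Flag the readings below $1/2$. Fail if more than $k$ are flagged.
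3. Read the flagged coordinates to accuracy $\rho/2$. Pass if these readings lie within $\rho/2$ of distinct listed values.

The expected duration is $O(\Lambda(Lk^{-1/5}+k^7))=O(\Lambda Lk^{-1/5})$. All readings are accurate except with probability at most $3/L$, and then the test passes on every permutation of $\mu$.

Let $x$ be infeasible, so that $S_x(0)>S_\mu(0)+2\sqrt k$. Step 1 fails if some $x_l<-2-2g$, so assume there is none. For each listed value, choose one coordinate within $\rho$ of it if one exists. The chosen coordinates contribute at most $S_\mu(0)+k\rho$ to $S_x(0)$. Hence there are at least $\sqrt k/(4g)=k^{2/5}/4$ other negative coordinates.

Call a *witness* either a negative coordinate farther than $\rho$ from the list, or a pair of coordinates within $\rho$ of the same listed value. There are at least $k^{2/5}/8$ disjoint witnesses. Each is fully selected with probability at least $p^2$, so some witness is fully selected with probability at least $1-e^{-12}$. With accurate readings, the test then fails.

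The repetition scheme of D.2 gives $T^{\mathrm{perm}}(\mu)\le C\Lambda L^3k^{-1/5}$. The ratio in the proposition is therefore at least $L^{1/40}/(C\Lambda^2)$, which exceeds $L^{1/41}$ for large $L$. ∎
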